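# Overspecified Grouped Fixed-Effects Estimation Tolerates Heteroskedasticity Only Up to π/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting more groups than necessary is regarded as a harmless precaution in grouped fixed-effects (GFE) estimation. This paper asks how unequal the error variances can be before the precaution backfires. Covariates are strictly exogenous, groups are well separated, and errors are independent normals with unit-specific variances. With one spare group and $N/T\to\infty$, the answer is a sharp constant. If the error standard deviations within each group differ by a factor below $\pi/2$, the slope estimator is asymptotically equivalent to the oracle, whatever latent structure the covariates carry. For every larger factor, there is a design in which it converges at rate $\sqrt T$ instead of $\sqrt{NT}$, with a two-point limit distribution. Under stronger heteroskedasticity, an arbitrarily weak link between covariate and variance causes the same loss of rate. The rate $\sqrt T$ is the exact worst case for any fixed number of spare groups, and it is reached once $N$ is a large multiple of $T$.

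JEL Classification: C13, C23, C38.

Key words: Grouped Fixed-Effects, Overspecification, Heteroskedasticity, k-Means, Oracle Equivalence.

## 1 Introduction

The GFE estimator of Bonhomme and Manresa (2015) (hereafter BM) asks the researcher to name a number of groups. Naming too few leaves an omitted variable in the regression, so it is tempting to name too many. BM conjectured that the excess has no first-order effect on the slope.

González-Casasús (2026) (hereafter GC) proves this under a high-level condition, Assumption 5 of that paper. Roughly, a partition that exploits the covariates must lose more in fit to the errors than it gains from re-estimating the slope. Remark 1 in GC tries the condition on a covariate with a latent binary component and finds a curious margin: the loss exceeds the gain by a factor above 1.5, whatever the variances of the shocks. The failures documented in GC inflate the variance of the estimator and leave its rate intact.

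In that calculation all units have the same error variance, which is rarely true of countries, firms or workers. How much heteroskedasticity does it take to use up the margin, and what happens once it is gone?

This paper gives two answers for panels with $N/T\to\infty$ and one spare group.

(i) If error standard deviations within a true group differ by a factor below $\pi/2\approx1.57$, the estimator is oracle-equivalent. No high-level condition is needed, and the covariates may depend on the variances in any way.

(ii) For every factor above $\pi/2$, there is a design in which the estimation error is $\pm s^*/\sqrt T$ to first order, with $s^*>0$ and a random sign. One unnecessary group then reduces the precision of the whole panel to that of a single time series.

The designs in (ii) satisfy BM's conditions on the data, and the estimator with the right number of groups coincides with the oracle with probability approaching one. Robustness to overspecification therefore does not follow from those conditions.

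The reason for (ii) is that a spare group cuts a true group in two and places an effect on each side of the cut. Quiet units sit near the cut, far from both effects, and a small error in the slope can push them toward one. Result (i) needs the converse, which is an inequality for folded normal variables. It also needs a count of the nearly optimal ways to split pure noise. GC suggests such a counting approach and heuristically expects it to work when $N^2/T\to0$. I count directions of cuts instead of partitions, which works when $N/T\to\infty$.

**Related Literature.** The closest work is GC, from which I take the latent covariate design and the argument that estimated groups do not mix true groups; see also Liu, Shang, Zhang and Zhou (2020). Moon and Weidner (2015) prove robustness to redundant interactive effects, with primitive conditions for i.i.d. normal errors. Dzemski and Okui (2021), Rivero (2023) and Aguilar Loyo and Boot (2025) study heteroskedastic grouped panels, where the concern is recovery of the true groups. Here that recovery is perfect. Akgun and Okui (2025) and Nishi and Okui (2026) allow non-separated groups or a misspecified number of groups in other inference problems. I know of no earlier threshold or loss of rate of the present kind.

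Several tools are borrowed. Passing to a population clustering problem follows Pollard (1981). Flury (1990) showed that the best two-point approximation of a symmetric law can be asymmetric, and the moment condition in Theorem 2(c) is his criterion applied to normal scale mixtures. The counting argument combines Lindeberg's method, as in Chatterjee (2006), with perturbation of a Gaussian field by an independent copy, a device familiar from Chatterjee (2014) and Ding, Eldan and Zhai (2015).

Section 2 sets up the model. Sections 3 and 4 treat the two sides of the threshold, Section 5 draws practical consequences, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model and GFE Estimator

The data follow

$$y_{it}=x_{it}'\beta^0+\alpha^0_{g_i^0t}+v_{it},\qquad v_{it}=\sigma_iz_{it},\qquad i\in[N],\ t\in[T],\tag{1}$$

with $x_{it}\in\mathbb R^d$. The true partition $\gamma^0$ has $G^0$ groups, of sizes $N_g$. For fixed $G\ge G^0$, the GFE estimator $\hat\beta_G$ is the slope in

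$$\min_{b,\,a,\,\gamma}\ \sum_{i,t}(y_{it}-x_{it}'b-a_{g_it})^2.\tag{2}$$

Here $\gamma=(g_1,\dots,g_N)$ ranges over partitions with at most $G$ cells, and $b$ and $a$ are unrestricted. The oracle $\tilde\beta$ solves (2) with $\gamma=\gamma^0$. Let $\widehat W(\gamma)$ be the second-moment matrix of the covariates after removing their cell-by-period means under $\gamma$, and let $\gamma\wedge\gamma^0$ be the common refinement.

**Assumption 1.** *The covariates, group effects, memberships and scales are nonrandom. For some constants $M,\nu>0$:*

*(a) the $z_{it}$ are i.i.d. $N(0,1)$, and $1/M\le\sigma_i\le M$;*

*(b) $T^{-1}\sum_t\|x_{it}\|^2\le M$ for all $i$, and $|\alpha^0_{gt}|\le M$;*

*(c) $N_g/N\to\pi_g>0$, and $T^{-1}\sum_t(\alpha^0_{gt}-\alpha^0_{\tilde gt})^2$ has a positive limit for $g\ne\tilde g$;*

*(d) $\widehat W(\gamma\wedge\gamma^0)\succeq I_d/M$ for every $\gamma$ with at most $G$ cells;*

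*(e) $N,T\to\infty$ with $N\le T^\nu$.*

Parts (b)–(e) are fixed-design versions of conditions in BM and GC. Random designs independent of $\{z_{it}\}$ are covered by conditioning. Throughout, $Z$ is a standard normal variable independent of everything else.

## 3 Mild Heteroskedasticity

**Theorem 1.** *Suppose Assumption 1 holds, $G=G^0+1$ and $N/T\to\infty$. Suppose there is $\rho<\pi/2$ such that $\sigma_i\le\rho\sigma_j$ whenever $g_i^0=g_j^0$. Then*

$$\hat\beta_G=\tilde\beta+o_p(1/\sqrt{NT}).$$

To see where the constant comes from, project the error paths of the split group on the line through its two fitted effects. Place the cut at zero and the effects at $\pm\mu$. A unit with scale $\sigma$ whose residual is displaced by $a$ has expected loss

$$\mathbb E(|\sigma Z-a|-\mu)^2=\mathbb E(|\sigma Z|-\mu)^2+\Big(1-\sqrt{\tfrac2\pi}\,\frac\mu\sigma\Big)a^2+O(a^4).\tag{3}$$

At the true slope, the best $\mu$ for this cut is $\sqrt{2/\pi}$ times the average scale. A small displacement is therefore penalized for units whose scale exceeds $2/\pi$ times the average, and rewarded for those below it. A ratio under $\pi/2$ rules out the second kind of unit.

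A global version of (3) gives an estimation error of order $N^{-1/2}$. To reach $o_p(1/\sqrt{NT})$, the proof shows that the nearly optimal directions of the cut can be covered by $\exp(o(T))$ small balls. That is too few for any of them to line up with the covariates by chance. A change of measure then shows that the gain from the spare group is nearly constant in the slope.

## 4 Stronger Heteroskedasticity

Consider the latent covariate design of GC, now allowing the latent type to be related to the scale.

**Assumption 2.** *Assumption 1(a), (c) and (e) hold, $\alpha^0_{gt}$ is bounded, $d=1$, and*

$$x_{it}=f_{g_i^0t}+\kappa_ih_t+u_{it}.\tag{4}$$

*The $f_{gt}$, $h_t$ and $\kappa_i$ are bounded and nonrandom, with $T^{-1}\sum_th_t^2=1$. The $u_{it}$ are i.i.d. $N(0,\omega^2)$ with $\omega>0$, independent of the errors. The empirical law of $(g_i^0,\sigma_i,\kappa_i)$ converges to the law of a vector $(g,\sigma,\kappa)$.*

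With $h_t\equiv1$, (4) just says that the covariate has unit-specific means. Use a subscript $g$ for moments conditional on the group, and define

$$B_g(s)=\operatorname{Var}_g(\sigma Z-s\kappa)-\min_m\operatorname{Var}_g|\sigma Z-s\kappa-m|,$$

$$J(s)=\Big(\omega^2+\sum_g\pi_g\operatorname{Var}_g\kappa\Big)s^2-\max_g\pi_gB_g(s).\tag{5}$$

Thus $B_g(s)$ is the variance of $\sigma Z-s\kappa$ explained by its best split into two cells. The function $J$ is continuous, even and coercive. Let $\mathcal S$ be its set of minimizers, and label the groups so that $g=1$ maximizes $\pi_gB_g(0)$.

**Theorem 2.** *Suppose Assumption 2 holds and $G=G^0+1$.*

*(a) For every $\eta>0$ there is $c_\eta<\infty$ such that, if $N/T\ge c_\eta$,*

$$\mathbb P\Big(\operatorname{dist}\big(\sqrt T(\hat\beta_G-\beta^0),\mathcal S\big)>\eta\Big)\to0.$$

*Moreover, $\mathbb P(\hat\beta_G>\beta^0)\to1/2$. For all but countably many $\omega$, $\mathcal S=\{-s^*,s^*\}$ for some $s^*\ge0$.*

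*(b) If $\mathbb P_1(\sigma<\frac2\pi\mathbb E_1\sigma)>0$ and $\kappa=\mathbb 1\{g=1,\ \sigma<\frac2\pi\mathbb E_1\sigma\}$, then $0\notin\mathcal S$ for all small $\omega$.*

*(c) If $\mathbb E_1[\sigma]\,\mathbb E_1[1/\sigma]>\pi/2$, and $\mathbb E_1[\kappa\mid\sigma]$ is monotone in $\sigma$ and not almost surely constant, then $0\notin\mathcal S$ for every $\omega$.*

Part (b) shows that the constant in Theorem 1 cannot be raised. Given $\rho>\pi/2$, take $\sigma\in\{1,\rho\}$ independent of $g$, with the value 1 rare enough that $\mathbb E\sigma>\pi/2$. Choosing a small $\omega$ outside the countable exceptional set gives the following.

**Corollary 1.** *For every $G^0$ and every $\rho>\pi/2$, there is a design satisfying Assumption 2, with $\sigma_i\in\{1,\rho\}$, and a number $s^*>0$ such that, when $N/T\to\infty$,*

$$\sqrt T(\hat\beta_{G^0+1}-\beta^0)\ \xrightarrow{d}\ \tfrac12\delta_{-s^*}+\tfrac12\delta_{s^*}.$$

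Part (c) requires more heteroskedasticity but no tuning of the covariate. The best cut of the errors is then off center, and $J$ falls linearly on both sides of the truth, which no quadratic term can offset. For example, take two equally likely types $\kappa\in\{0,1\}$, as in Remark 1 of GC, with scales $1$ and $\rho$. The condition becomes

$$\rho>\pi-1+\sqrt{\pi^2-2\pi}\approx4.04,$$

however small the latent component is relative to $\omega$.

The rate cannot be worse than $\sqrt T$, and no fixed number of additional groups protects against it.

**Theorem 3.** *Fix any $G>G^0$.*

*(a) Under Assumption 1, $\hat\beta_G-\beta^0=O_p(T^{-1/2})$.*

*(b) There are a design satisfying Assumption 2 and constants $c,c_0>0$ such that $\mathbb P(\sqrt T|\hat\beta_G-\beta^0|\ge c)\to1$ whenever $N/T\ge c_0$.*

Long panels behave differently, because there the spare group is spent on a few noisy units.

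**Proposition 1.** *Suppose Assumption 1 holds, $G=G^0+1$ and $N/T\to0$. Suppose that in every true group the largest $\sigma_i^2$ exceeds the average by an amount bounded away from zero. Then $\hat\beta_G=\tilde\beta+o_p(1/\sqrt{NT})$.*

## 5 Consequences for Applied Practice

When $0\notin\mathcal S$ and $N/T$ is large, an interval around $\hat\beta_G$ of length $O_p(1/\sqrt{NT})$ has coverage tending to zero. Better optimization does not help, since the failure belongs to the global minimizer. More units can even hurt. In the design of Corollary 1, a representative subsample of $T/\log T$ units gives an error of order $\sqrt{\log T}/T$, by Proposition 1. The full sample gives an error of order $1/\sqrt T$.

GC recommends watching for a sharp fall in the within-group variation of the covariates as $G$ grows. This may miss the problem. Under Assumption 2, that variation stays between $\omega^2$ and $\omega^2+\sum_g\pi_g\operatorname{Var}_g\kappa$, up to $o_p(1)$. In Theorem 2(c), its relative fall can thus be arbitrarily small.

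The scales themselves are easy to check. By (B.1) below, a unit's mean squared residual consistently estimates $\sigma_i^2$ whenever its estimated group is large, even where the slope has lost its rate.

These are asymptotic statements. Near the threshold, $s^*$ may be small and the required ratio $N/T$ large.

## 6 Conclusion and Advice for Practitioners

Whether a spare group is harmless depends on the dispersion of the error variances. Three lessons follow.

i. In wide panels, one spare group is harmless for all covariates if within-group standard deviations differ by a factor below $\pi/2$.

ii. Beyond that factor, a generous $G$ can change the rate of convergence. Robust standard errors of the usual order cannot repair this.

iii. Residual standard deviations should be inspected unit by unit, together with their relation to the units' covariate means.

The positive results use normality and concern one spare group. The threshold for several spare groups, the boundary $\rho=\pi/2$, and mild heteroskedasticity with $N\asymp T$ remain open.

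## References

Aguilar Loyo, J. and Boot, T. (2025), 'Grouped heterogeneity in linear panel data models with heterogeneous error variances', *Journal of Business & Economic Statistics* **43**(1), 68–80.

Akgun, O. and Okui, R. (2025), 'Robust inference methods for latent group panel models under possible group non-separation', arXiv:2511.18550.

Bonhomme, S. and Manresa, E. (2015), 'Grouped patterns of heterogeneity in panel data', *Econometrica* **83**(3), 1147–1184, and Supplement, Section S.3.

Chatterjee, S. (2006), 'A generalization of the Lindeberg principle', *Annals of Probability* **34**(6), 2061–2076.

Chatterjee, S. (2014), *Superconcentration and Related Topics*, Springer.

Ding, J., Eldan, R. and Zhai, A. (2015), 'On multiple peaks and moderate deviations for the supremum of a Gaussian field', *Annals of Probability* **43**(6), 3468–3493.

Dzemski, A. and Okui, R. (2021), 'Convergence rate of estimators of clustered panel models with misclassification', *Economics Letters* **203**, 109844.

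Flury, B. (1990), 'Principal points', *Biometrika* **77**(1), 33–41.

González-Casasús, O. (2026), 'Grouped fixed-effects estimation is more robust than you think', Economics Working Paper 1954, Universitat Pompeu Fabra.

Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020), 'Identification and estimation in panel models with overspecified number of groups', *Journal of Econometrics* **215**(2), 574–590.

Moon, H. R. and Weidner, M. (2015), 'Linear regression for panel with unknown number of factors as interactive fixed effects', *Econometrica* **83**(4), 1543–1579.

Nishi, M. and Okui, R. (2026), 'Inference methods for unit-specific coefficients in panel data models with latent group structure', arXiv:2606.22035.

Pollard, D. (1981), 'Strong consistency of k-means clustering', *Annals of Statistics* **9**(1), 135–140.

Rivero, J. A. (2023), 'Unobserved grouped heteroskedasticity and fixed effects', arXiv:2310.14068.

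Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

# Appendix

Section A derives the results from five lemmas, which Section B proves. Positive constants $C,c$ do not depend on $(N,T)$ and may vary between occurrences. The norm $\|\cdot\|$ is Euclidean or Frobenius, and "w.p.a.1" means with probability approaching one. Put

$$\epsilon=\sqrt{T/N}.$$

An event is *very likely* if, for some $c>0$, its probability is at least $1-\exp(-cT)$ for all large $T$.

I use standard inequalities from Vershynin (2018): Gaussian concentration, bounded differences, symmetrization, contraction, Sudakov–Fernique, Dudley's integral, and singular value bounds for Gaussian matrices. I also use two more results from that book:

- A binary class of VC dimension $D$ has $L^2$ covering numbers at most $(2/r)^{CD}$ at radius $r<1$, under any probability measure.
- If $q$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $a$, their expected maximum is at least $ca\sqrt{\log q}$ (Sudakov's minoration).

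## A Proofs of Main Results

### A.1 Reduction and auxiliary lemmas

Write $x_i\in\mathbb R^{T\times d}$ and $v_i\in\mathbb R^T$ for the paths of unit $i$. Set

$$s=\sqrt T(b-\beta^0),\qquad k_i=(x_i-\bar x_{g_i^0})/\sqrt T,\qquad e_i(s)=v_i-k_is.$$

The $k_i$ have bounded norm and sum to zero in each true group. Let $W=N^{-1}\sum_ik_i'k_i\succeq I_d/M$ and $\zeta=N^{-1}\sum_ik_i'v_i=O_p(N^{-1/2})$. The oracle corresponds to $s=W^{-1}\zeta$.

Minimize the objective in (2) over the effects and over partitions that refine $\gamma^0$. Subtracting $\sum_i\|v_i-\bar v_{g_i^0}\|^2$ and dividing by $N$ gives

$$Q(s)=s'Ws-2s'\zeta-\Gamma(s),\qquad\Gamma(s)=\frac1N\max_\gamma\sum_{S\in\gamma}|S|\,\|\bar e_S(s)-\bar v_{g(S)}\|^2,$$

where $g(S)$ is the true group containing the cell $S$.

**Lemma A.1.** *Under Assumption 1, $Q$ has almost surely a unique minimizer $\hat s$, whose law is symmetric and has no atom at zero. There is a constant $K$ such that, w.p.a.1, $\sqrt T(\hat\beta_G-\beta^0)=\hat s$ and $\|\hat s\|\le K$.*

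Now fix a true group $g$, put $n=N_g$, and let $\mathbb E_n$ denote averages over its units. A split $(S,S^c)$ with $|S|=fn$ has the unit-norm contrast

$$p_i=\frac{\mathbb 1\{i\in S\}-f}{\sqrt{nf(1-f)}}.$$

Define $\Gamma_g(s)=n^{-1}\max_p\|\sum_ip_ie_i(s)\|^2$. When $G=G^0+1$, we have $\Gamma=\max_g(N_g/N)\Gamma_g$.

For a unit vector $w\in\mathbb R^T$ and $m\in\mathbb R$, write $\xi_i=\langle v_i,w\rangle$ and $a_i=\langle k_is,w\rangle+m$. Then

$$\Gamma_g(s)=\max_{w,m}H(w,s,m),\qquad H(w,s,m)=(\mathbb E_n|\xi_i-a_i|)^2-(\mathbb E_n\xi_i-m)^2.\tag{A.1}$$

Indeed, approximating a scalar $X$ by the nearer of $m\pm\mu$ costs $(|X-m|-\mu)^2$. The variance explained by the best split is therefore the maximum over $m$ of

$$\operatorname{Var}X-\operatorname{Var}|X-m|=(\mathbb E|X-m|)^2-(\mathbb EX-m)^2.$$

Apply this to the empirical law of $\langle e_i(s),w\rangle$ and maximize over $w$.

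Let $\varphi_\sigma(a)=\mathbb E|\sigma Z-a|$, $\mu_0=\mathbb E_n\varphi_{\sigma_i}(0)$ and $A(w)=\mathbb E_n|\xi_i|$. With $\ell_i=(1,\operatorname{vec}k_i)$, define

$$\mathbb S(w,s,m)=\mathbb E_n\big[\ell_i\{\operatorname{sgn}(\xi_i-a_i)-\mathbb E\operatorname{sgn}(\xi_i-a_i)\}\big],$$

$$\Delta(w,r)=|\mathbb E_n\xi_i|+\sup_{\|s\|+|m|\le r}\|\mathbb S(w,s,m)\|.$$

**Lemma A.2.** *Let Assumption 1 hold. Fix $K$ and any sufficiently large $K'$. If $\epsilon$ is below a small constant, the following is very likely to hold for all $\|s\|\le K$.*

*(a) Every optimal split has two cells of size at least $cn$. They are given by the sign of $\xi_i-a_i$ at a maximizer $(w,m)$ of (A.1) with $|m|\le K'$.*

*(b) For all $w$ and $|m|\le K'$, with $r=\|s\|+|m|$, we have $|A(w)-\mu_0|+\Delta(w,r)\le C\epsilon$ and*

$$\Big|H(w,s,m)-H(w,0,0)-\big[(\mathbb E_n\varphi_{\sigma_i}(a_i))^2-\mu_0^2-m^2\big]\Big|\le C\epsilon r^2+Cr\Delta(w,r).$$

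**Lemma A.3.** *Suppose the scales in the group lie in $[1/M,M]$ and differ by a factor of at most $\rho<\pi/2$. There is $c=c(\rho,M)>0$ such that, for all real $a_1,\dots,a_n$,*

$$(\mathbb E_n\varphi_{\sigma_i}(a_i))^2-\mu_0^2\le\mathbb E_na_i^2-c\,\mathbb E_n\min(a_i^2,1).$$

Let $\mathcal W_\theta=\{w:A(w)\ge\max A-\theta\epsilon\}$ be the set of nearly optimal directions.

**Lemma A.4.** *Let Assumption 1 hold and $\epsilon\to0$. For every $\eta>0$ there is $\theta>0$ such that, very likely, $\Delta(w,\theta)\le\eta\epsilon$ for all $w\in\mathcal W_\theta$.*

Finally, let $p$ be an optimal contrast at $s=0$, selected as a function of the Gram matrix $(\langle v_i,v_j\rangle)_{i,j}$. Define

$$\Lambda_g=\frac{\|\sum_ip_ik_i\|\,\|\sum_ip_iv_i\|}{\sqrt{NT}}.$$

**Lemma A.5.** *Let Assumption 1 hold with $G=G^0+1$. Suppose that $\hat s=o_p(\epsilon)$, and that $\{\Lambda_g\le\eta\}$ is very likely for every $g$ and $\eta>0$. Then $\hat\beta_G=\tilde\beta+o_p(1/\sqrt{NT})$.*

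### A.2 Proof of Theorem 1

I verify the hypotheses of Lemma A.5. Take $K$ from Lemma A.1 and work on the event of Lemma A.2 for every group.

For $\|s\|\le K$, let $(w,m)$ be as in Lemma A.2(a), and put $\Delta=\Delta(w,\|s\|+|m|)$ and $W_g=\mathbb E_nk_i'k_i$. The $a_i$ are bounded, and $\mathbb E_na_i^2\le s'W_gs+m^2$. Combine Lemmas A.2(b) and A.3, and absorb $\epsilon m^2$ and $|m|\Delta$ using the negative multiple of $m^2$. For large $T$, this gives

$$\Gamma_g(s)\le H(w,0,0)+(1-c)s'W_gs-cm^2+C\big(\epsilon\|s\|^2+\|s\|\Delta+\Delta^2\big).\tag{A.2}$$

(a) *First localization.* We have $H(w,0,0)\le\Gamma_g(0)$ and $(N_g/N)W_g\preceq W$. Hence $Q(\hat s)\le Q(0)$ and (A.2) imply, w.p.a.1,

$$\|\hat s\|\le C(\|\zeta\|+\hat\Delta),\tag{A.3}$$

where $\hat\Delta$ is the largest value of $\Delta$ across groups at $s=\hat s$. Since $\hat\Delta\le C\epsilon$ and $\zeta=o_p(\epsilon)$, it follows that $\|\hat s\|\le C\epsilon$ w.p.a.1.

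(b) *Second localization.* Let $\|s\|\le C\epsilon$, and let $w^0$ maximize $A$. Because $\varphi_\sigma(a)\ge\varphi_\sigma(0)$, Lemma A.2(b) gives

$$\Gamma_g(s)\ge H(w^0,s,0)\ge A(w^0)^2-C\epsilon^2.$$

On the other hand, (A.2) gives $\Gamma_g(s)\le A(w)^2-cm^2+C\epsilon^2$. As $A$ is bounded away from zero,

$$|m|\le C\epsilon,\qquad A(w)\ge\max A-C\epsilon^2.$$

Fix $\eta>0$. By Lemma A.4, it is very likely that $\Delta\le\eta\epsilon$ for all such $s$. Now (A.3) yields $\hat s=o_p(\epsilon)$.

(c) *The split at the true slope.* At $s=0$, (A.2) and $\Gamma_g(0)\ge H(w,0,0)$ give $|m|\le C\Delta\le C\eta\epsilon$, very likely. Since $|\mathbb E\operatorname{sgn}(\sigma_iZ-m)|\le C|m|$,

$$\|\mathbb E_n[k_i\operatorname{sgn}(\xi_i-m)]\|\le\Delta+C|m|\le C\eta\epsilon.$$

Both cells have size at least $cn$, and $\sum_ik_i=0$. Hence $\|\sum_ip_ik_i\|\le C\eta\epsilon\sqrt N=C\eta\sqrt T$. Also $\|\sum_ip_iv_i\|^2=n\Gamma_g(0)\le CN$. Thus $\Lambda_g\le C\eta$ is very likely, with $C$ independent of $\eta$, and Lemma A.5 applies. □

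### A.3 Proof of Theorem 2

Condition on the matrix $U=(u_{it})$. Assumption 1(b) holds w.p.a.1 by a chi-squared tail bound. For Assumption 1(d), projecting every path orthogonally to $h$ gives, uniformly in $\gamma$,

$$NT\,\widehat W(\gamma\wedge\gamma^0)\ge\|U\|^2-(GG^0+1)\|U\|_{op}^2=NT(\omega^2-o_p(1)).$$

The lemmas therefore apply.

*Part (a).* Enlarge $K$ so that $\mathcal S\subset[-K,K]$. By Lemma A.2, uniformly over $|s|\le K$,

$$\Gamma_g(s)=\max_{w,\,|m|\le K'}\big\{(\mathbb E_n\varphi_{\sigma_i}(a_i))^2-m^2\big\}+O(\epsilon).$$

Here

$$a_i=\lambda s(\kappa_i-\bar\kappa_g)+m+s\langle u_i-\bar u_g,w\rangle/\sqrt T,$$

and $\lambda=\langle h,w\rangle/\sqrt T$ ranges over $[-1,1]$. The last term has mean square $O_p(1/T)$ uniformly in $w$. It can be dropped because $\varphi_\sigma$ is 1-Lipschitz. The remaining average converges uniformly, by weak convergence and equicontinuity.

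With $X=\sigma Z-\lambda s(\kappa-\mathbb E_g\kappa)-m$, the limiting maximand is $4\,\mathbb E_gX_+\,\mathbb E_gX_-$. It is bounded away from zero at $m=0$ and tends to zero uniformly as $|m|\to\infty$. The bound $K'$ is therefore not binding when large, and

$$\Gamma_g(s)=\max_{|\lambda|\le1}B_g(\lambda s)+O(\epsilon)+o_p(1).$$

The function $B_g$ is even. It is also convex, being a supremum of convex quadratics over two-cell partitions of the sample space. So the maximum equals $B_g(s)$. As $W\to_p\omega^2+\sum_g\pi_g\operatorname{Var}_g\kappa$, we obtain

$$\sup_{|s|\le K}|Q(s)-J(s)|\le C\epsilon+o_p(1).$$

Outside the $\eta$-neighborhood of $\mathcal S$, $J$ exceeds its minimum by a positive amount. The first claim follows for $\epsilon$ small enough. The second follows from the symmetry in Lemma A.1.

For the third, $\min_sJ$ is concave in $\omega^2$, and $s^2$ is a supergradient for every $s\in\mathcal S$. A concave function of one variable has a unique supergradient at all but countably many points.

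*Parts (b) and (c).* Write $a=s\kappa+m$ and

$$D(s,m)=\operatorname{Var}_1|\sigma Z-a|=\mathbb E_1\sigma^2+\mathbb E_1a^2-(\mathbb E_1\varphi_\sigma(a))^2.$$

For every $m$, the choice of group 1 gives

$$J(s)-J(0)\le\Big(\omega^2+\sum_{g\ne1}\pi_g\operatorname{Var}_g\kappa\Big)s^2+\pi_1\Big[D(s,m)-\min_{m'}D(0,m')\Big].\tag{A.4}$$

Since $\varphi_\sigma(a)=\sqrt{2/\pi}\,(\sigma+a^2/(2\sigma))+O(a^4)$,

$$D(s,m)=D(0,0)+\mathbb E_1\Big[(s\kappa+m)^2\Big(1-\frac{2\,\mathbb E_1\sigma}{\pi\sigma}\Big)\Big]+O(s^4+m^4).\tag{A.5}$$

Suppose first that $D(0,\cdot)$ has a nonzero minimizer $m^*$, which by symmetry we take positive. Let

$$\chi(\sigma)=m^*-\{2\Phi(m^*/\sigma)-1\}\,\mathbb E_1\varphi_\sigma(m^*).$$

This function is strictly increasing, and the first-order condition for $m^*$ is $\mathbb E_1\chi(\sigma)=0$. Hence

$$\partial_sD(0,m^*)=2\operatorname{Cov}_1(\kappa,\chi(\sigma)).$$

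In both (b) and (c), $\mathbb E_1[\kappa\mid\sigma]$ is monotone and nonconstant, so this covariance is nonzero. By (A.4), $J(s)<J(0)$ for some small $s$, whatever $\omega$ is.

Under (c), (A.5) with $s=0$ shows that $m=0$ is not a minimizer, so the preceding case applies. Under (b), it remains to consider the case where $m=0$ is the minimizer. The coefficient of $s^2$ in (A.5) at $m=0$ is then negative, and $\kappa$ vanishes outside group 1. So (A.4) is negative for small $s\ne0$ when $\omega$ is small. □

### A.4 Proof of Theorem 3

Part (a) is contained in Lemma A.1.

For part (b), let $q=G-G^0$ and let $L$ be large. For each $l\in[q]$, give scale $L^{l+1}$ to a share $L^{-2l}$ of all units, taken from one true group. All other units have scale 1. Set $\kappa_i=\mathbb 1\{\sigma_i=L^2\}$ and $\omega=L^{-2}$. The bounds below hold w.p.a.1 when $\epsilon$ is small enough given $L$.

For $a\ge0$, let $\psi(a)=\mathbb E(2aZ-a^2)_+$. This function tends to zero at $0$ and at $\infty$. Its maximum $\psi^*$, attained at some $a^*$, satisfies

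$$\psi^*\le\mathbb EZ_+^2=\tfrac12<\tfrac2\pi.$$

(a) *Fit at the true slope.* A cell $S$ contributes $|S|\|\bar v_S\|^2/N$ to an upper bound on $\Gamma(0)$. The largest cell of a true group has at least $n/G$ units, so $\|\bar v_S\|\le G\max A$. The average scale in each group is bounded uniformly in $L$. These $G^0$ cells therefore contribute at most a constant independent of $L$.

At most $q$ cells remain. By (B.2) below, a cell with a sufficiently small share contributes at most 1, and any other cell has $a=\|\bar v_S\|$ bounded by a constant depending on $L$. In the second case, taking $w=\bar v_S/a$ and summing over the true group,

$$|S|a^2=\sum_{i\in S}(2a\xi_i-a^2)\le\sum_i(2a\xi_i-a^2)_+=a\sum_i\big(|\xi_i-a/2|+\xi_i-a/2\big).$$

By (B.3) and Lemma B.1(a), the last sum is within $CN\epsilon$ of its expectation, uniformly in $w$ and bounded $a$. Each remaining cell thus contributes at most

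$$2+L^2\sup_a\sum_{l=1}^q\psi(a/L^{l+1}).$$

At most one argument $a/L^{l+1}$ lies in $(L^{-1/2},L^{1/2})$, so the supremum tends to $\psi^*$ as $L\to\infty$. Hence $Q(0)\ge-q\psi^*L^2-o(L^2)$.

(b) *Fit at a wrong slope.* Let $s_1=\sqrt{2/\pi}\,L^2$ and $w=h/\sqrt T$. Up to a shift common to each true group, the residuals at $s_1$ are $v_i-s_1\kappa_iw-s_1u_i/\sqrt T$.

Use the effect $0$ in every true group. In the heteroskedastic group, also use $-2s_1w$ and $a^*L^{l+1}w$ for $l=2,\dots,q$. Assign each unit to the nearest effect of its group, ignoring $u_i$.

Along $w$, a unit with $\kappa_i=1$ then loses at most $(|\xi_i|-s_1)^2$. Relative to $\xi_i^2$, this saves $(2/\pi)\sigma_i^2$ in expectation. A unit with $l\ge2$ saves at least $\psi^*\sigma_i^2$. The terms in $u_i$ add $\omega^2s_1^2+o_p(1)\le1$ to $Q$, and the normalization of $Q$ adds at most $C\epsilon^2$. By the law of large numbers,

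$$Q(s_1)\le-\big(2/\pi+(q-1)\psi^*\big)L^2+2.$$

Fix $L$ so large that $Q(s_1)\le Q(0)-1$. By the triangle inequality, $\sqrt\Gamma$ is $\sqrt W$-Lipschitz, so $|Q(s)-Q(0)|\le C|s|$ for $|s|\le1$. Hence $|\hat s|\ge\min(1,1/C)$. □

### A.5 Proof of Proposition 1

Here $\epsilon\to\infty$, so $\hat s=o_p(\epsilon)$ by Lemma A.1. Fix a group and $\eta\in(0,1)$. Since $n/T\to0$, it is very likely that $T^{-1}(\langle v_i,v_j\rangle)_{i,j}$ is within $\eta$ of $\operatorname{diag}(\sigma_i^2)$ in operator norm.

A split whose smaller cell has share $f$ has $p_i^2\ge f/n$ for all $i$. Hence $\sum_ip_i^2\sigma_i^2\le\max_i\sigma_i^2-cf$. Isolating the noisiest unit achieves at least $(1-1/n)\max_i\sigma_i^2$. The optimal split therefore has $f\le C(\eta+1/n)$.

Finally, $\|\sum_ip_ik_i\|\le C\sum_i|p_i|\le C\sqrt{nf}$ and $\|\sum_ip_iv_i\|\le C\sqrt T$. So $\Lambda_g\le C\sqrt f$, and Lemma A.5 applies. □

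## B Proofs of Auxiliary Results

*Proof of Lemma A.1.* Let $V=(v_{it})$, and let $P_\gamma$ be the projection in $\mathbb R^N$ on the cell indicators of $\gamma$.

(a) *Consistency.* Put $P=P_{\hat\gamma\wedge\gamma^0}$, where $\hat\gamma$ is the estimated partition, and let $R$ have entries $x_{it}'(\hat\beta_G-\beta^0)$. Optimality gives $\|(I-P)(V-R)\|^2\le\|V\|^2$. Hence

$$\frac{NT}M\|\hat\beta_G-\beta^0\|^2\le\|PV\|^2+2|\langle R,V\rangle|+2\|R\|\|PV\|.$$

We have $\|PV\|^2\le GG^0\|V\|_{op}^2=O_p(N+T)$ and $\sum_{i,t}x_{it}v_{it}=O_p(\sqrt{NT})$. Thus $\hat\beta_G\to_p\beta^0$.

(b) *Cells do not mix true groups.* This step follows the proof of Lemma A.2 in GC. Write $\|\cdot\|_T^2=\|\cdot\|^2/T$, $\alpha_i=\alpha^0_{g_i^0}$ and $r_i=y_i-x_i\hat\beta_G$. Tail bounds and $N\le T^\nu$ give, uniformly,

$$T^{-1}\langle v_i,v_j\rangle=\sigma_i^2\mathbb 1\{i=j\}+o_p(1),\qquad T^{-1}\langle v_i,\alpha_g^0\rangle=o_p(1).$$

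Hence, uniformly over units $i$ and nonempty sets $S$,

$$\|r_i-\bar r_S\|_T^2=\|\alpha_i-\bar\alpha_S\|_T^2+\sigma_i^2\Big(1-\frac{2\cdot\mathbb 1\{i\in S\}}{|S|}\Big)+\frac{\sum_{j\in S}\sigma_j^2}{|S|^2}+o_p(1).\tag{B.1}$$

Comparing $\hat\gamma$ with $\gamma^0$ gives $\sum_{S\in\hat\gamma}\sum_{i\in S}\|\alpha_i-\bar\alpha_S\|_T^2=o_p(N)$. Call the cell containing the most members of group $g$ its home $S_g$. Then $\|r_i-\bar r_{S_g}\|_T^2=\sigma_i^2+o_p(1)$ uniformly over members of $g$.

Every unit is assigned to its nearest effect, so $\|\alpha_i-\bar\alpha_S\|_T^2\le C/|S|+o_p(1)$ for $i\in S$. A mixed cell contains a unit with $\|\alpha_i-\bar\alpha_S\|_T^2\ge c$, and therefore has bounded size. By (B.1), its normalized cost is at least

$$c+\sum_{i\in S}\sigma_i^2-\max_{i\in S}\sigma_i^2-o_p(1).$$

Leaving its noisiest member alone and sending the others home saves at least $c-o_p(1)$. So no mixed cell exists, w.p.a.1.

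(c) *Properties of $\hat s$.* For $T\ge2$, distinct partitions give distinct regressor spaces. Their sums of squared residuals differ by a nonzero quadratic form in $V$, so ties among refinements have probability zero. The slope estimate for each refinement is a nondegenerate normal. Replacing $V$ by $-V$ replaces $Q(s)$ by $Q(-s)$, which gives symmetry.

Let $K_l$ be the $N\times T$ matrix whose $i$th row is the $l$th column of $k_i$. At the optimal refinement,

$$\widehat W(\gamma)\hat s=\zeta-N^{-1}\big(\operatorname{tr}(P_\gamma K_lV')\big)_{l\le d},$$

and $|\operatorname{tr}(P_\gamma K_lV')|^2\le G\sum_i\|K_lv_i\|^2$. The summands are independent, with means at most $CN$ and variances at most $CN^2$. By Chebyshev's inequality, their sum is at most $CN^2$ w.p.a.1. Thus $\|\hat s\|\le K$. □

From now on, $V$ is the $n\times T$ error matrix of the fixed group.

**Lemma B.1.** *Let Assumption 1 hold and $\epsilon\le1$.*

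*(a) Very likely, $\|V\|_{op}\le C\sqrt N$,*

$$\|\bar v\|+\sup_w|A(w)-\mu_0|+\sup_{w,s,m}\|\mathbb S(w,s,m)\|\le C\epsilon,$$

*and every nonempty subset $S$ of the group, with $f=|S|/n$, satisfies*

$$f\|\bar v_S\|^2\le C\{\epsilon^2+f\log(3/f)\}.\tag{B.2}$$

*(b) If $\epsilon\to0$, then for every $\eta>0$ there is $\delta>0$ such that, very likely, $\|\mathbb S(w,s,m)-\mathbb S(\tilde w,0,0)\|\le\eta\epsilon$ whenever $\|w-\tilde w\|,\|s\|,|m|\le\delta$.*

*Proof.* The bounds on $\|V\|_{op}$ and $\|\bar v\|$ are standard. For (B.2), use $\mathbb P(\chi_T^2>2T+3u)\le\exp(-u)$ with $u=T+2j\log(3n/j)$. Then sum over $j$ and over the at most $(3n/j)^j$ subsets of size $j$.

Symmetrization and contraction give $\mathbb E\sup|A-\mu_0|\le C\epsilon$. This supremum is $CN^{-1/2}$-Lipschitz in $(z_{it})$, so Gaussian concentration applies.

The signs in $\mathbb S$ come from half-spaces evaluated at $(v_i,k_i)$, a class of VC dimension at most $T(d+1)+1$. Consider the set of sign vectors, the set of their differences, or the set of their disagreement indicators. Each has covering numbers at most $(C/r)^{CT}$ in the norm $(\mathbb E_nb_i^2)^{1/2}$.

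Let $\mathcal B$ be a subclass of one of these, and put $D^2=\sup_{b\in\mathcal B}\mathbb E_nb_i^2$. For unit vectors $u,\tilde u$,

$$\sum_i\big(\langle\ell_i,u\rangle b_i-\langle\ell_i,\tilde u\rangle\tilde b_i\big)^2\le8\sum_i\langle\ell_i,u-\tilde u\rangle^2+C\|b-\tilde b\|^2.$$

Symmetrization with Gaussian multipliers, Sudakov–Fernique and Dudley's integral therefore give

$$\mathbb E\sup_{b\in\mathcal B}\|\mathbb E_n[\ell_i(b_i-\mathbb Eb_i)]\|\le CN^{-1/2}+C\epsilon\,\mathbb ED^{1/2}.$$

For (a), $D=1$. For (b), the two signs of each unit disagree with probability at most $C\sqrt\delta$. The same display, applied to the disagreement indicators, then gives $\mathbb ED^2\le C(\sqrt\delta+\epsilon)$. As $N^{-1/2}=o(\epsilon)$, the expected supremum in (b) is eventually below $\eta\epsilon/2$ when $\delta$ is small.

Changing one $v_i$ changes either supremum by at most $C/N$. By bounded differences, an upward deviation of $\eta\epsilon/2$ has probability at most $\exp(-c\eta^2T)$. □

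*Proof of Lemma A.2.* Work on the event of Lemma B.1(a). Note that $a_i$ is the inner product of $\ell_i$ with a vector of norm at most $r$. The identity $|\xi-a|-|\xi|=-\int_0^1a\operatorname{sgn}(\xi-ua)\,du$ gives

$$\mathbb E_n|\xi_i-a_i|=A(w)+d_0+R,\qquad d_0=\mathbb E_n\varphi_{\sigma_i}(a_i)-\mu_0,\qquad|R|\le r\Delta(w,r).\tag{B.3}$$

Here $0\le d_0\le Cr^2$. The expression inside the absolute value in part (b) equals

$$2(A(w)-\mu_0)d_0+2R(A(w)+d_0)+R^2+2m\,\mathbb E_n\xi_i,$$

which proves (b).

In particular, $\Gamma_g(s)\ge H(w,s,0)\ge\mu_0^2-C\epsilon\ge c$. By (B.2), a split whose smaller cell $S$ has share $f$ explains

$$\frac f{1-f}\|\bar e_S(s)-\bar v\|^2\le C\{\epsilon^2+f\log(3/f)\}.$$

An optimal split therefore has $f\ge c$, and (B.2) bounds both cell means. Take $w$ along their difference and $m$ at their projected midpoint. This pair attains (A.1). Each unit is strictly nearer to its own cell mean, since otherwise moving it and updating the means would improve the fit. This proves (a). □

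*Proof of Lemma A.3.* Let $\mu_*$ be the geometric mean of the smallest and largest scale, and let $\lambda=\sqrt{2\rho/\pi}<1$. For every scale $\sigma$ in the group,

$$\varphi_\sigma(0)\le\lambda\mu_*,\qquad\sqrt{2/\pi}\,\mu_*/\sigma\le\lambda.$$

Write

$$L_\sigma(a,\mu)=\mathbb E(|\sigma Z-a|-\mu)^2=\operatorname{Var}|\sigma Z-a|+(\varphi_\sigma(a)-\mu)^2.$$

We have $\varphi_\sigma'(0)=0$ and $\varphi_\sigma''\le\sqrt{2/\pi}/\sigma$. Hence, for $0\le\mu\le\mu_*$,

$$L_\sigma(a,\mu)-L_\sigma(0,\mu)=a^2-2\mu\{\varphi_\sigma(a)-\varphi_\sigma(0)\}\ge(1-\lambda)a^2.\tag{B.4}$$

Now let $\mu>\mu_*$. For $a\ge0$ and $X=a+\sigma Z$,

$$\frac d{da}\operatorname{Var}|X|=2\operatorname{Cov}(|X|,\operatorname{sgn}X)=2\operatorname{Cov}\big(|X|,\tanh(a|X|/\sigma^2)\big)\ge0.$$

Let $a_\sigma>0$ solve $\varphi_\sigma(a_\sigma)=\mu_*$. As $\varphi_\sigma$ is 1-Lipschitz, $a_\sigma\ge(1-\lambda)\mu_*$. Put $\tilde a=\min(|a|,a_\sigma)$. Replacing $(a,\mu)$ by $(\tilde a,\mu_*)$ increases neither the variance term nor the squared term of $L_\sigma$. So (B.4) gives

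$$L_\sigma(a,\mu)\ge L_\sigma(0,\mu_*)+(1-\lambda)\tilde a^2.$$

In both cases, $L_\sigma(a,\mu)\ge L_\sigma(0,\min(\mu,\mu_*))+c\min(a^2,1)$. Average over units and minimize over $\mu\ge0$. The lemma follows because

$$\min_\mu\mathbb E_nL_{\sigma_i}(a_i,\mu)=\mathbb E_n\sigma_i^2+\mathbb E_na_i^2-(\mathbb E_n\varphi_{\sigma_i}(a_i))^2.\qquad\square$$

The next lemma is the count of nearly optimal directions.

**Lemma B.2.** *Let Assumption 1 hold and $\epsilon\to0$. For all $\delta,\eta>0$ there is $\theta>0$ such that, very likely, $\mathcal W_\theta$ is covered by at most $\exp(\eta T)$ balls of radius $\delta$ centered on the unit sphere.*

*Proof.* Let $X(w)=(A(w)-\mu_0)/\epsilon$. Let $Y$ and $\tilde Y$ be independent centered Gaussian processes with the covariance of $X$, independent of $V$. Then

$$c\,\frac{1-\langle w,\tilde w\rangle^2}T\le\mathbb E(Y(w)-Y(\tilde w))^2\le C\,\frac{\|w-\tilde w\|^2}T.\tag{B.5}$$

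The lower bound keeps only the second Hermite component of $|Z|$, whose coefficient is nonzero. The upper bound implies $\mathbb E\sup Y\le C$.

(a) *Gaussian approximation.* I claim that, for fixed $u\in[0,1]$,

$$\mathbb E\sup(X+u\tilde Y)=\mathbb E\sup(Y+u\tilde Y)+o(1)=\sqrt{1+u^2}\ \mathbb E\sup Y+o(1).\tag{B.6}$$

Restrict the suprema to an $\epsilon^2$-net of log-cardinality at most $CT\log(1/\epsilon)$. This changes their expectations by $o(1)$. For $X$, use that $A$ is $\|V\|_{op}/\sqrt n$-Lipschitz. For $Y$ and $\tilde Y$, use Dudley's integral.

Next replace the maximum by $F(x)=\lambda^{-1}\log\sum_j\exp(\lambda x_j)$, with $\lambda=T\epsilon^{-1/3}\le\sqrt{NT}$. The error is at most $C\epsilon^{1/3}\log(1/\epsilon)$.

Now exchange the $n$ independent summands of $X$, one at a time, for Gaussian vectors with the same covariance. The first two Taylor terms agree in expectation. Let $b$ be either version of the exchanged summand, and let $x$ be the sum of all other terms. With $q_j(x)=\partial_jF(x)$, for $0\le t\le1$,

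$$\Big|\frac{d^3}{dt^3}F(x+tb)\Big|\le8\lambda^2\sum_jq_j(x+tb)|b_j|^3.$$

By Jensen's inequality,

$$q_j(x+tb)\le q_j(x)\exp\Big\{t\lambda\Big(b_j-\sum_lq_l(x)b_l\Big)\Big\}.$$

The vector $b$ is independent of $x$. Its coordinates, and hence their convex combinations, are sub-Gaussian with scale $C(NT)^{-1/2}$. By Hölder's inequality, each expected remainder is at most $C\lambda^2(NT)^{-3/2}$. The remainders sum to at most $C\epsilon^{1/3}$, which proves (B.6).

(b) *Covering.* Fix $u\in(0,1]$. By (B.6), the variable

$$\Xi=\mathbb E[\sup(X+u\tilde Y)\mid V]-\sup X$$

has mean at most $Cu^2+o(1)$. It is $CT^{-1/2}$-Lipschitz in $(z_{it})$, so very likely $\Xi\le Cu^2$. With $\theta=u^2$, this implies

$$\mathbb E\Big[\sup_{\mathcal W_\theta}\tilde Y\ \Big|\ V\Big]\le\frac{\Xi+\theta}u\le Cu.$$

Take a maximal family $w_1,\dots,w_q$ in $\mathcal W_\theta$ with $\|w_j\pm w_l\|\ge\delta$ for $j\ne l$. Then $1-\langle w_j,w_l\rangle^2\ge\delta^2/2$. Sudakov's minoration and (B.5) give $\log q\le Cu^2T/\delta^2$. The balls of radius $\delta$ around the points $\pm w_j$ cover $\mathcal W_\theta$. Choosing $u$ small completes the proof. □

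*Proof of Lemma A.4.* Take $\delta\le\eta$ as in Lemma B.1(b). Represent $v_i=\varsigma_iv_i^*$, where the $\varsigma_i$ are independent fair signs, independent of a copy $V^*$ of $V$. Both $\mathcal W_\theta$ and $\|V\|_{op}$ depend only on $V^*$.

Fix $\tilde w$ and condition on $V^*$, with $\|V^*\|_{op}\le C\sqrt N$. Almost surely,

$$\mathbb S(\tilde w,0,0)=\mathbb E_n[\varsigma_i\ell_i\operatorname{sgn}\langle v_i^*,\tilde w\rangle],\qquad\langle\bar v,\tilde w\rangle=\mathbb E_n[\varsigma_i\langle v_i^*,\tilde w\rangle].$$

Both have conditional expected norm at most $CN^{-1/2}=o(\epsilon)$. By bounded differences, each exceeds $\eta\epsilon$ in norm with conditional probability at most $\exp(-c\eta^2T)$ for large $T$.

Use Lemma B.2 to choose $\theta\le\delta$ so that, very likely, $\exp(c\eta^2T/2)$ balls of radius $\delta/2$ cover $\mathcal W_\theta$. Move their centers to a fixed finite $\delta/2$-net. The resulting centers can be chosen as functions of $V^*$. A conditional union bound then shows that, very likely, both quantities are at most $\eta\epsilon$ at every center.

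Lemma B.1(b) and $\|\bar v\|\le C\epsilon$ extend this to $\Delta(w,\theta)\le C\eta\epsilon$ on $\mathcal W_\theta$. Rescale $\eta$. □

*Proof of Lemma A.5.* Put $\tau=\sqrt Ns$ and $F_g(\tau)=n\Gamma_g(\tau/\sqrt N)$. The function $F_g$ is convex, and

$$D(V)=-2N^{-1/2}\Big(\sum_ip_ik_i\Big)'\sum_ip_iv_i$$

is a subgradient at zero. If $V_\tau$ has rows $e_i(\tau/\sqrt N)$, then $D(V_\tau)$ is a subgradient at $\tau$.

The law of $V$ is invariant under rotations of $\mathbb R^T$. Given $VV'$, both $p$ and $\Lambda_g$ are fixed, and the direction of $\sum_ip_iv_i$ is uniform on the sphere. A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2\exp(-Tt^2/2)$. Hence, for each coordinate $l$, each $\eta>0$ and large $T$,

$$\mathbb P(|D_l(V)|>u)\le\exp(-c_\eta T)+2\exp\{-u^2/(8\eta^2)\}.$$

The likelihood ratio of $V_\tau$ to $V$ has second moment

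$$\exp\Big(N^{-1}\sum_i\|k_i\tau\|^2/\sigma_i^2\Big)\le\exp(2C_0\|\tau\|^2).$$

By Cauchy–Schwarz,

$$\mathbb P(|D_l(V_\tau)|>u)\le\exp(C_0\|\tau\|^2)\,\mathbb P(|D_l(V)|>u)^{1/2}.\tag{B.7}$$

By hypothesis, $\hat\tau=\sqrt N\hat s=o_p(\sqrt T)$. Choose $R_T\to\infty$ with $R_T=o(\sqrt T)$ and $\|\hat\tau\|\le R_T$ w.p.a.1. Apply (B.7) with $u=\sqrt\eta\,2^j$ at the points $\pm2^j$ on the $l$th axis, for all $l$ and $1\le2^j\le2\sqrt dR_T$. The probabilities sum to at most

$$o(1)+4d\sum_{j\ge0}\exp\big\{4^j\big(C_0-1/(16\eta)\big)\big\},$$

and the series tends to zero with $\eta$.

Outside these events, $F_g(\tau)-F_g(0)\le D(V_\tau)'\tau\le\sqrt\eta\,4^j$ at each such point. Convexity extends this bound to the convex hull of the points at level $j$. It also gives the lower bound $F_g(\tau)-F_g(0)\ge F_g(0)-F_g(-\tau)$. Thus

$$|F_g(\tau)-F_g(0)|\le4d\sqrt\eta\,(1+\|\tau\|^2)\qquad\text{for }\|\tau\|\le R_T.$$

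As $\eta$ is arbitrary and $N\Gamma(\tau/\sqrt N)=\max_gF_g(\tau)$,

$$\sup_{\|\tau\|\le R_T}\frac{N|\Gamma(\tau/\sqrt N)-\Gamma(0)|}{1+\|\tau\|^2}=o_p(1).$$

Let $\tilde\tau=\sqrt NW^{-1}\zeta=O_p(1)$. Comparing $Q$ at $\hat s$ and at the oracle gives

$$(\hat\tau-\tilde\tau)'W(\hat\tau-\tilde\tau)\le o_p(1)\,(1+\|\hat\tau\|^2+\|\tilde\tau\|^2).$$

Hence $\hat\tau-\tilde\tau=o_p(1)$. By Lemma A.1, this difference equals $\sqrt{NT}(\hat\beta_G-\tilde\beta)$ w.p.a.1. □
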